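# Recovering Causal Effects from Linked Biased Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal effect cannot be recovered from one biased sample if selection may depend arbitrarily on the measured variables. Many samples, however, are unions of registries, and it is known which registries contain each recorded unit. We determine when this information removes the bias. The registries may depend on all measured variables, refer units to one another, and share hidden causes with each other and with the measured variables. Every diagram of this kind falls into one of two classes. In the first, the linked data determine the size and distribution of the whole population in almost every model, and hence every identifiable effect. In the second, for almost every model they determine no causal effect. A polynomial-time graphical test separates the classes. Recovery can succeed even when no two registries are conditionally independent. A second graphical condition characterizes when the overlaps within a stratum bound its selection probability away from zero.

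## Introduction

Causal questions usually concern a population, whereas data describe the part of it that came to someone's attention. A study of overdose deaths, for example, sees the people known to hospitals, treatment programs or the police. Two obstacles lie between such data and an effect $P_x(y)$. Treatment and outcome may have common causes, and both may influence who is recorded.

For the first obstacle, confounding, complete identification algorithms exist (Shpitser and Pearl 2006). Bareinboim and Tian (2015) treated both obstacles together, representing entry into the sample by a node $S$. Without latent variables, they proved that $P_x(y)$ is recoverable exactly when no ancestor of $Y$ in the graph without $X$ is an ancestor of $S$. For models with latent variables they gave the algorithm RC, which alternately sums out non-ancestors and divides out c-factors. Later work studies its completeness, adds unbiased external data (Correa, Tian, and Bareinboim 2019), and treats ancestral graphs (Chen and Mooij 2026). Evans and Didelez (2015) obtain generic recovery from independencies in the population. None of these methods can return a population effect when selection may depend on everything measured and no unbiased data exist.

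Yet the single node $S$ omits something that the analyst often has. A person enters the overdose study by appearing on at least one of several *lists*, and record linkage reveals which ones. Using such overlaps to count the missing units is the subject of capture–recapture analysis. Its identifying assumptions include conditional independence of two lists (Sekar and Deming 1949; Das, Kennedy, and Jewell 2021), a vanishing log-linear interaction (Fienberg 1972), and decomposable graphical models (Madigan and York 1997). Aleshin-Guendel, Sadinle, and Wakefield (2024) discuss the role of these assumptions.

Two causal phenomena undermine them: hidden heterogeneity (Link 2003) and referral from one list to another (Jones et al. 2014). Parametric models of directed dependence are available (Schaller, Titman, and McCrea 2026). To our knowledge, it has not been determined which combinations of referrals and hidden causes permit non-parametric recovery.

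We answer this question by applying the recursion behind RC inside the selection mechanism. Our results are as follows.

- We give a necessary and sufficient condition, testable in polynomial time, for an identifiable effect to be recoverable from linked lists in almost every model (Theorem 2). It shows that any list diagram that implies an equality constraint, however deeply nested, suffices to count the missing units.
- We give a condition, weaker than the usual graphical separation of two lists, for recovery in every positive model (Theorem 3). An example shows that Theorem 2 must allow exceptional models.
- We characterize when a stratum's selection probability can be bounded from its overlaps, and derive explicit bounds on causal effects (Theorem 4).

The constraints we use are due to Robins (1986), Verma and Pearl (1990) and Tian and Pearl (2002). The graphical notion that detects them comes from work on nested Markov models (Evans 2018; Shpitser, Evans, and Richardson 2018). The main new step is to show that these nonlinear equations determine the missing count uniquely.

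## Models, Linked Samples, and Recoverability

We work with acyclic structural causal models. The measured variables $V$ have finite domains with at least two values each. The lists $L=\{S_1,\dots,S_k\}$ are binary and numbered in topological order. The latent variables are mutually independent and may have any children in $V\cup L$. The diagram $G$ records all these edges. As in Bareinboim and Tian (2015), $Pa(C)$ and $An(C)$ include $C$, and a subscript denotes an induced subgraph. A c-component is a maximal set connected by bidirected edges.

We make two structural assumptions.

- **(A1)** No list is a parent of a variable in $V$.
- **(A2)** Every variable in $V$ is a parent of every list.

Assumption (A2) says that the analyst rules out no measured cause of selection. Let $S=1$ when some $S_l=1$. A model is *positive* if $P(v,s)>0$ for every value $v$ and pattern $s\in\{0,1\}^k$. The *linked data* are $P(v,s\mid S=1)$.

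**Definition 1 (Recoverability from Linked Samples).** *A quantity is recoverable in a positive model if it has the same value in every positive model with the same diagram and linked data. The competing models may have arbitrary latent domains.*

For statements about *almost every model*, fix any finite latent domains larger than a constant depending on $G$. Lemma 4 specifies the constant. We then use Lebesgue measure on the latent distributions and conditional probability tables.

Write $K_v(s)=P(s\mid v)$ and $\pi(v)=1-K_v(0)$, where $0$ is the all-zero pattern. Then

$$
\frac{P(v)}{P(S=1)}=\frac{P(v\mid S=1)}{\pi(v)}. \tag{1}
$$

Recovering $\pi$ therefore recovers both $P(v)$ and the sampled fraction $P(S=1)$.

The data give the nonzero patterns of $K_v$ up to a common factor. So in stratum $v$, any competing model has list distribution $K_v^\tau$ for some $\tau$, where

$$
K^\tau=\frac{K+\tau\delta_0}{1+\tau},\qquad \tau>-K(0), \tag{2}
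$$

and $\delta_0$ is the point mass at $0$. This operation commutes with marginalization. Our task is to decide when $\tau$ must be zero.

**Definition 2 (List Diagram).** *For each c-component of $G_V$, group all latent variables with a child in that component into one source. Every remaining latent variable is a source by itself. A list is attached to a source if it is a child of one of its members. The list diagram $H$ has vertex set $L$, the directed edges of $G_L$, and an edge $S_i\leftrightarrow S_j$ whenever both lists are attached to the same source.*

**Lemma 1.** *Fix $v$.*

*(a) Given $V=v$, the sources are independent. Hence $K_v$ is generated by a model with diagram $H$.*

*(b) Assign finitely many bits to each source, with prescribed probabilities in $(0,1)$. The latent variables and the mechanisms of $V$ can be chosen so that $P(V)$ is positive and the following holds given $V=v$. The bits are independent, have the prescribed probabilities, and can be read by every list attached to their source.*

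*Proof.* (a) By (A1), $P(u\mid v)\propto P(u)\prod_l P(v_l\mid pa_l,u)$. Each factor in the product involves at most one source.

(b) Give every latent variable in a source its own independent copy of each of that source's bits. Let $V_l=v_l$ with probability $1/2$ if the copies on its latent parents agree, and with probability $0$ otherwise. Spread the remaining probability evenly over its other values.

Since c-components are connected, $V=v$ forces all copies of each bit to agree. Given agreement, $V=v$ has constant probability. If a bit has $e$ copies, each with odds $o^{1/e}$, their common value has odds $o$. □

From now on, parents, ancestors and c-components of lists refer to $H$. We omit $v$ when the stratum is fixed.

## Recoverability with Markovian Lists

We start from the classical argument. Let $e_i$ be the pattern whose only nonzero entry is $S_i$.

**Theorem 1** (the Petersen identity; see Sekar and Deming 1949). *Suppose that $S_i\perp\!\!\!\perp S_j\mid V\cup C$ in all models of $G$, where $C$ is a set of other lists. Then $\pi(v)$ is recoverable in every positive model.*

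Indeed, the marginal $K$ on $C\cup\{S_i,S_j\}$ satisfies

$$
K(0)=\frac{K(e_i)K(e_j)}{K(e_i+e_j)}.
$$

Both $K$ and $K^\tau$ satisfy this equation only if $\tau=0$.

**Corollary 1.** *If $H$ has no bidirected edges and two lists are non-adjacent, every effect identifiable from $P(v)$ is recoverable in every positive model.*

One might expect recovery always to require such an independence. Consider, however, the list diagram

$$
S_1\to S_2\to S_3\to S_4,\qquad S_1\to S_3,\qquad S_2\leftrightarrow S_4. \tag{3}
$$

The only non-adjacent pair is $\{S_1,S_4\}$, and no conditioning set separates it. Nevertheless,

$$
\sum_{s_2}K(s_2\mid s_1)\,K(S_4=1\mid s_1,s_2,S_3=0) \tag{4}
$$

equals the probability of $S_4=1$ under $do(S_3=0)$, whatever the value of $s_1$.

At $s_1=1$, expression (4) involves only recorded units. At $s_1=0$, it involves the missing count. Equating the two gives an equation for that count. We next find all diagrams that yield such equations and determine whether the solution is unique.

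## Recoverability with Semi-Markovian Lists

For $A\subseteq L$, let $Q[A](s)$ be the probability, in the fixed stratum, that $A$ takes the values $s_A$ when the other lists are set to their values in $s$. It depends only on the coordinates in $Pa(A)$. We use the following result of Tian and Pearl (2002).

**Lemma 2.** *(a) If $A'\subseteq A$ contains all its ancestors in $H_A$, then $Q[A']=\sum_{A\setminus A'}Q[A]$.*

*(b) $Q[A]$ is the product of $Q[F]$ over the c-components $F$ of $H_A$. Each factor is*

$$
Q[F]=\prod_{S_l\in F}Q[A](s_l\mid s_{A,<l}),
$$

*where $s_{A,<l}$ denotes the earlier coordinates in $A$, and coordinates outside $A$ are held fixed.*

**Definition 3 (Bridge).** *A nonempty set $F\subseteq L$ is a bridge for $T\subseteq L$ if $H_F$ is a single c-component, every member of $F$ without a child in $F$ belongs to $T$, and $T\subseteq Pa(F)$.*

Singletons and adjacent pairs have bridges. Bridged sets correspond to the sets that index the tangent directions in Evans (2018). Bridged pairs correspond to the densely connected pairs of Shpitser, Evans, and Richardson (2018). We prove the properties that we need.

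> **Function BRIDGE$(T,H)$**
>
> INPUT: a nonempty $T\subseteq L$ whose last member is $S_j$.
>
> OUTPUT: a bridge for $T$, or NONE.
>
> 1. Set $r=0$ and $A_0=An(T)$.
> 2. Let $F_r$ be the c-component of $S_j$ in $H_{A_r}$.
> 3. If $T\not\subseteq Pa(F_r)$, return NONE.
> 4. Let $A_{r+1}$ be the ancestors of $T\cap F_r$ in $H_{F_r}$.
> 5. If $A_{r+1}=F_r$, return $F_r$. Otherwise increase $r$ and go to line 2.

**Lemma 3.** *BRIDGE is correct and stops within $k$ rounds. If every pair has a bridge, then every nonempty set has one.*

*Proof.* The sets $F_r$ decrease strictly, and a set returned on line 5 satisfies Definition 3.

Let $B$ be a bridge for some $T'$ with $S_j\in T'\subseteq T$. Every member of $B$ has a directed path within $B$ to $T'\cap B$. Hence $B\subseteq A_0$, and no member of $B$ comes after $S_j$. Since $S_j\in Pa(B)$, it follows that $S_j\in B$.

If $B\subseteq A_r$, connectedness gives $B\subseteq F_r$, and the directed paths give $B\subseteq A_{r+1}$. So $T'\subseteq Pa(F_r)$ in every round. Consequently, if line 3 finds $S_i\in T\setminus Pa(F_r)$, neither $T$ nor $\{S_i,S_j\}$ has a bridge. □

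A bridge allows its set to carry an interaction. Let $\chi_T(s)=(-1)^{\sum_{S_l\in T}s_l}$. The next construction adapts the parity models of Shpitser and Pearl (2006) and the perturbation argument of Evans (2018).

**Lemma 4.** *Fix $v$, and choose a bridge $F_T$ for every bridged set $T$. For all sufficiently small $\theta_T\ge0$, some model has*

$$
K_v=2^{-k}\sum_{\mathcal J}\prod_{T\in\mathcal J}\theta_T\chi_T. \tag{5}
$$

*Here $\mathcal J$ ranges over families whose chosen bridges are pairwise disjoint, including the empty family. Only the list mechanisms in stratum $v$ depend on $\theta$, and they do so smoothly for $\theta>0$.*

*Proof.* For each $T$, choose a bidirected spanning tree of $F_T$. Use Lemma 1(b) to put an independent fair bit on each of its edges. Our requirement on the latent domains is that they can hold these bits.

Let $b_l^T$ be the sum modulo 2 of the bits incident to $S_l$. The vector $(b_l^T)_{S_l\in F_T}$ is uniform subject to even parity.

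Every member of the symmetric difference $T\triangle F_T$ has a child in $F_T$. Assign it to one such child. In *mode $T$*, a list $S_l\in F_T$ outputs $b_l^T$ plus the values of the parents assigned to it, modulo 2. Each list independently chooses an available mode $T$ with probability $\theta_T^{1/|F_T|}$. With the remaining probability it tosses a fair coin.

Condition on the chosen modes. If only part of $F_T$ uses mode $T$, the corresponding $b_l^T$ are independent and fair. If all of $F_T$ uses it, adding the structural equations gives the single restriction $\chi_T(s)=1$. The probability of $s$ is therefore $2^{-k}\prod_T(1+\chi_T(s))$, with the product taken over the modes used by their entire bridge. Expanding the product and averaging over modes gives (5). □

In diagram (3), the set $\{S_2,S_4\}$ is a bridge for all four lists. Thus the highest-order log-linear interaction need not vanish in that example either.

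Now suppose that $T=\{S_i,S_j\}$, with $i<j$, has no bridge. Let BRIDGE return NONE in round $n$, so that $S_i\notin Pa(F_n)$. For any positive distribution $K$ on $A_0$, set $q_0=K$. For $r<n$, define

$$
d_r=\prod_{S_l\in A_r\setminus F_r}q_r(s_l\mid s_{A_r,<l}),
\qquad
q_{r+1}=\sum_{F_r\setminus A_{r+1}}\frac{q_r}{d_r}. \tag{6}
$$

Let $M=\bigcup_{r<n}(F_r\setminus A_{r+1})$ be the lists summed out. By line 4, $M$ contains no member of $T$ and no parent of $S_j$. Put $Z=A_0\setminus(M\cup T)$. For each assignment $z$ to $Z$, define

$$
h(z,s_i)=q_n(S_j=1\mid s_{A_n,<j}),\qquad \Phi_z(K)=h(z,0)-h(z,1).
$$

Finally, let $p$ be the marginal of $K$ on $A_0\setminus\{S_j\}$, and let $g$ be the conditional probability of $S_j=1$ given those lists.

**Lemma 5.** *(a) If $K$ is the marginal on $A_0$ of a positive model with diagram $H$, then*

$$
\Phi_z(K)=0\quad\text{for all }z. \tag{7}
$$

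*(b) For fixed $p$ and $\tau$, $\Phi_z(K^\tau)$ is a linear functional $\Lambda_{z,\tau}(g)$, defined for all $\tau>-p(0)$. On the constant function $1$,*

$$
\Lambda_{z,\tau}(1)=0\quad(z\ne0),\qquad
\Lambda_{0,\tau}(1)\ne0\quad(\tau\ne0). \tag{8}
$$

*Proof.* (a) Lemma 2 gives $q_r=Q[A_r]$ and $q_r/d_r=Q[F_r]$ by induction. Since $S_j$ is last, $Q[F_n]$ is the only factor of $Q[A_n]$ that involves it. Thus $h$ equals $Q[F_n]/\sum_{s_j}Q[F_n]$ at $s_j=1$, which does not involve $s_i$.

(b) By induction, $d_r$ is determined by $p$. It involves neither $s_j$ nor any list summed out in an earlier round. Moving the divisions inside the sums gives

$$
h(z,s_i)=\frac{\sum_m w(z,s_i,m)\,g(z,s_i,m)}{\sum_m w(z,s_i,m)},
\qquad w=\frac{p}{d_0\cdots d_{n-1}}>0, \tag{9}
$$

where $m$ ranges over assignments to $M$.

Passing to $K^\tau$ replaces $p$ by $p^\tau$ and multiplies $g(0)$ by $\kappa=p(0)/(p(0)+\tau)$. All other values of $g$ are unchanged. This proves linearity.

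Take $g=1$. Every average in (9) then equals $1$, except the one at $z=0$, $s_i=0$. That average equals $1$ plus a positive multiple of $\kappa-1$. □

The equation $\Phi_0=0$ may have high degree in the missing count and several positive roots. We therefore need a second equation. The next lemma shows that whenever the recursion goes past its initial round, it supplies one.

**Lemma 6.** *Suppose $n\ge1$. There are $z\ne0$ and a model from Lemma 4 for which $\Phi_z(K^\tau)$ is not identically zero in $\tau$.*

*Proof.* Since the algorithm passed round 0, we have $S_i\in Pa(F_0)$ and $A_1\ne F_0$. Let $R$ consist of the members of $F_0\setminus T$ with no child in $F_0$. Then

$$
\emptyset\ne R\subseteq F_0\setminus A_1.
$$

The set $F_0$ is a bridge for $B\cup\{S_j\}$ when $B=R\cup\{S_i\}$. If $S_i\notin F_0$, the same holds for $B=R$.

For either permitted choice, Lemma 4 gives a model with uniform $p$ and $g=(1-\theta\chi_B)/2$, for a small $\theta>0$. By (8), it suffices to study $\Lambda_{z,\tau}(\chi_B)$ for $z\ne0$. The cell $g(0)$ does not occur in these functionals.

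Let $C$ range over subsets of $A_0\setminus\{S_j\}$, and let $\max C$ denote the last member of a nonempty $C$. Since $p$ is uniform, $p^\tau\propto1+\tau\sum_C\chi_C$. Marginalizing keeps the terms supported on the remaining coordinates. Hence

$$
\left.\partial_\tau\log p^\tau(s_l\mid s_{A_0,<l})\right|_{\tau=0}
=\sum_{\max C=S_l}\chi_C.
$$

Division by $d_0$ removes the conditionals of the lists outside $F_0$. The later divisors do not involve $F_0\setminus A_1$. Therefore

$$
\left.\partial_\tau\log w\right|_{\tau=0}
=\sum_{\max C\in F_0}\chi_C+\xi, \tag{10}
$$

where $\xi$ does not depend on the lists in $R$.

At $\tau=0$ the weights $w$ are constant. Both $\chi_B$ and $\chi_B\xi$ average to zero over $M$. Differentiating (9) thus gives

$$
\left.\partial_\tau h(z,s_i)\right|_{\tau=0}
=\sum_{C\cap M=R,\ \max C\in F_0}\chi_{B\triangle C}(z,s_i).
$$

The difference between $s_i=0$ and $s_i=1$ retains the terms with $S_i\in B\triangle C$. Writing $B'=B\triangle\{S_i\}$, we obtain, for $z\ne0$,

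$$
\left.\partial_\tau\Lambda_{z,\tau}(\chi_B)\right|_{\tau=0}
=2\sum_{J\subseteq Z}\mathbf 1[\max(B'\cup J)\in F_0]\,\chi_J(z). \tag{11}
$$

A function on $\{0,1\}^Z$ that vanishes at every $z\ne0$ has all its Fourier coefficients equal. It remains to choose $B$ so that two coefficients in (11) differ. Let $S_a=\max R$.

*Case 1: some $S_l\in Z\setminus F_0$ comes after $S_a$.* Take $B=R\cup\{S_i\}$, so $B'=R$. The indicator is $1$ for $J=\emptyset$ and $0$ for $J=\{S_l\}$.

*Case 2: there is no such list.* As a member of $An(T)\setminus T$, the list $S_a$ has a child in $A_0$. This child is outside $F_0$, so it must be $S_i$. Thus $S_i\notin F_0$ and $a<i$.

Since $S_i\in Pa(F_0)$, it has a child in $F_0\subseteq An(T)$. By acyclicity, that child belongs to $An(S_j)$. But $S_i$ is not a parent of $S_j$, because adjacent pairs have bridges. Hence $S_j$ has a parent $S_l$ with $l>i$.

Parents of $S_j$ are never summed out, so $S_l\in Z$. Because Case 1 fails, $S_l\in F_0$. Take $B=R$, so $B'=R\cup\{S_i\}$. The indicator is $0$ for $J=\emptyset$ and $1$ for $J=\{S_l\}$. □

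We can now state the complete condition.

**Theorem 2.** *Let $G$ satisfy (A1) and (A2), and let $H$ be its list diagram.*

*(a) If some pair of lists has no bridge, then $P(v)$ and $P(S=1)$ are recoverable in almost every model. In each stratum, the missing count is the unique positive value for which the completed table satisfies (7).*

*(b) If every pair has a bridge, then in almost every model neither $P(S=1)$ nor any effect $P_x(y)$, with disjoint $X,Y\subseteq V$ and $Y\ne\emptyset$, is recoverable.*

*Which case holds can be decided in time polynomial in the size of $G$.*

*Proof.* (a) Fix $v$, and let $K$ be the marginal of $K_v$ on $A_0$. Choose $z\ne0$ from Lemma 6. By (2), Lemma 1(a) and Lemma 5, a competing model with a different $\pi(v)$ gives a nonzero $\tau>-p(0)$ such that

$$
\Lambda_{z,\tau}(g)=0,\qquad \Lambda_{0,\tau}(g)=0. \tag{12}
$$

Let $\mathcal E$ be the set of parameters that admit such a $\tau$. It is semialgebraic, hence measurable. We show that it is null.

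The expression $\Lambda_{z,\tau}(g)$ is rational in $\tau$ and the model parameters. Its denominators are nonzero at the model of Lemma 6, so that lemma shows it is not the zero function. Outside a null set of parameters, it therefore has only finitely many roots in $\tau$.

Partition the parameter space into parallel line segments by adding a common constant $c$ to all entries $P(S_j=1\mid v,pa_j,u)$. Along a segment, $p$ stays fixed and $g$ becomes $g+c$. By (8), the first equation of (12) does not change along the segment. On almost every segment, it leaves one fixed finite set of candidates $\tau\ne0$.

For each candidate, the second equation reads

$$
\Lambda_{0,\tau}(g)+c\,\Lambda_{0,\tau}(1)=0.
$$

By (8), it holds for at most one $c$. So almost every segment meets $\mathcal E$ in finitely many points, and Fubini's theorem shows that $\mathcal E$ is null. Take the union over the finitely many strata and apply (1).

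(b) Let $\varphi$ collect the latent distributions and the mechanisms of $V$. Let $\eta_v$ collect the list mechanisms in stratum $v$. By (A2), the vectors $\eta_v$ are separate parameters.

By Lemma 3, every nonempty $T$ has a bridge. At $\theta=0$, the partial derivatives of the polynomial (5) are the $2^k-1$ independent vectors $2^{-k}\chi_T$. Its Jacobian thus has rank $2^k-1$ at small positive $\theta$ as well.

By the chain rule, the derivative of $(K_v(s))_{s\ne0}$ with respect to $\eta_v$ is surjective at such a model. A maximal minor of this derivative is consequently a nonzero rational function of the parameters. So the derivative is surjective, simultaneously for all $v$, in almost every model.

Fix such a model in the interior of the parameter space. Take any $\varphi'$ sufficiently close to $\varphi$, with population distribution $P'$, and any $\lambda$ sufficiently close to $1$. The implicit function theorem provides $\eta'_v$ such that

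$$
K'_v(s)=\lambda\,\frac{P(v)}{P'(v)}\,K_v(s)\qquad\text{for all }v\text{ and all }s\ne0.
$$

The resulting positive model has the same linked data, and $P'(S=1)=\lambda P(S=1)$. Every effect $P_x(y)$ is a nonconstant polynomial in $\varphi$, so it takes different values in every neighborhood of $\varphi$.

Finally, the test requires at most $\binom k2$ calls to BRIDGE. □

**Corollary 2.** *An effect that is identifiable from $P(v)$ is recoverable from linked samples in almost every model if and only if some pair of lists has no bridge.*

Part (a) also holds if some edges from $V$ to $L$ are absent. The parameters governing one stratum are then still a coordinate projection of the full parameter vector, so the exceptional set remains null.

Lemmas 3–5 give another reading of the criterion. If every pair has a bridge, the list distributions fill an open subset of the simplex. Otherwise they satisfy the nontrivial equations (7). Thus recovery is possible exactly when the list diagram implies an equality constraint.

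For some diagrams, there are no exceptional models.

**Theorem 3.** *Suppose that BRIDGE returns NONE for $\{S_i,S_j\}$ in round $n$. If $n=0$, or if $n=1$ and $S_i$ precedes every member of $M$, then $P(v)$ and $P(S=1)$ are recoverable in every positive model.*

*Proof.* If $n=0$, equation (7) is the independence of Theorem 1. Let $n=1$. We show that $\Phi_0(K^\tau)$ is strictly decreasing in $\tau$.

When $s_i=1$, the conditionals of later lists do not depend on $\tau$. The conditionals up to $S_i$ do not involve $M$, so they cancel in (9). Hence $h(0,1)$ is constant.

Now set all lists in $A_0\setminus F_0$ to zero. Then

$$
\mu_\tau=\prod_{S_l\in F_0}K^\tau(s_l\mid s_{A_0,<l})
$$

is a probability distribution on $F_0$. Number the members of $A_0$ consecutively. Let $c_l$ be the probability under $K$ that the first $l$ of them are zero, with $c_0=1$. If a pattern's first $1$ is in position $l$, telescoping shows that its mass under $\mu_\tau$ is a positive constant times

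$$
\frac1{1+\tau}\prod_{b<l,\ S_b\notin F_0}\frac{c_{b-1}+\tau}{c_b+\tau}.
$$

This is strictly decreasing, because $c_{b-1}>c_b$.

The value $h(0,0)$ is the $\mu_\tau$-probability of $S_j=1$ given that all other lists in $A_1$ are zero. Its numerator is a sum of these decreasing masses. Its denominator is one minus a sum of such masses. Hence $h(0,0)$ decreases strictly. □

We illustrate the results with two examples. In diagram (3), the algorithm finds $F_0=\{S_2,S_4\}$ and $F_1=\{S_4\}$, so $M=\{S_2\}$. Theorem 3 applies. Every identifiable effect is recoverable in every positive model, although the outcome may influence all four lists and the diagram implies no independence between them.

The second example shows that Theorem 2(a) cannot hold for every model. Let the lists share no hidden cause with $V$, and consider

$$
S_1\to S_2,\quad S_2\to S_3,\quad S_2\to S_4,\quad
S_3\leftrightarrow S_1\leftrightarrow S_4.
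$$

The pair $\{S_3,S_4\}$ has no bridge. Take the following counts, with $t$ unobserved.

| $(s_1,s_2)$ | $s_3s_4=00$ | $01$ | $10$ | $11$ |
|---|---|---|---|---|
| $(0,0)$ | $t$ | 2 | 2 | 2 |
| $(0,1)$ | 8 | 8 | 8 | 8 |
| $(1,0)$ | 49 | 13 | 13 | 1 |
| $(1,1)$ | 19 | 19 | 19 | 19 |

Put $\nu(s_1,s_3,s_4)=K(s_1)K(s_3,s_4\mid s_1,S_2=0)$. Its marginal on $(S_3,S_4)$ is proportional to $(128,32,32,8)$ when $t=10$, and to $(150,30,30,6)$ when $t=26$. Both are product distributions.

In either case, draw independent latent bits $U_3,U_4$ from this marginal. Draw $S_1$ from $\nu(s_1\mid U_3,U_4)$ and $S_2$ from $K(s_2\mid s_1)$. If $S_2=0$, set $(S_3,S_4)=(U_3,U_4)$, and otherwise use independent fair coins. This realizes both tables. The same 190 records are therefore compatible with populations of 200 and of 216.

## Bounds When Recoverability Fails

Even if every pair has a bridge, the overlaps may limit how many units are missing. Call a set of lists *referral-free* if no directed edge joins two of its members. Call it *split* if it is referral-free, has at least two members, and no source is attached to all of them. Every non-adjacent pair in $H$ is split.

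We use the following case of Finner's (1992) inequality. Suppose that events $E_1,\dots,E_m$ are functions of independent variables, each of which enters at most $d$ of the events. Then

$$
P(E_1\cap\dots\cap E_m)\le\prod_lP(E_l)^{1/d}.
$$

Renou et al. (2019) applied this inequality to networks with independent sources. Evans (2012) obtained inequality constraints by holding the other variables at fixed values, as we do below.

**Theorem 4.** *(a) Let $I$ be a split set of size $m$. Let $f_I(v)$ be the fraction of recorded units in stratum $v$ that appear on exactly the lists in $I$. In every positive model,*

$$
\pi(v)\ge f_I(v)^{m-1}. \tag{13}
$$

*(b) If there is no split set, then for each $v$ there is a sequence of positive models in which $\pi(v)\to0$, while $P(s\mid v,S=1)$ converges to a distribution that is positive on all nonzero patterns.*

*Consequently, $\pi(v)$ has a lower bound that is a positive continuous function on the strictly positive overlap distributions if and only if a split set exists.*

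*Proof.* (a) Condition on $V=v$. Let $E_l$ be the event that the structural function of $S_l$ returns $1$ when its list parents are all zero. This event is incompatible with the all-zero pattern, so $P(E_l\mid v)\le\pi(v)$.

Since $I$ is referral-free, appearing on exactly the lists in $I$ implies $E_l$ for every $S_l\in I$. The sources and private noises are independent, and each enters at most $m-1$ of these events. Therefore

$$
\pi(v)f_I(v)\le\pi(v)^{m/(m-1)},
$$

which is (13).

(b) Give each nonempty referral-free set $I$ an independent *shock* of probability $\varepsilon$, read by its members. A singleton uses private noise. A larger set has a common source, so Lemma 1(b) applies.

A list outputs $1$ if one of its shocks occurs. Failing that, it tosses a fair coin if a list parent equals $1$, and otherwise outputs $0$. In all other strata, let the lists be fair coins.

Then $\pi(v)\le2^k\varepsilon$. Given $s\ne0$, let $I$ consist of the lists that equal $1$ in $s$ and have no parent equal to $1$. This set is nonempty and referral-free. If its shock is the only one to occur, pattern $s$ has probability at least $2^{-k}$. Hence

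$$
P(s\mid v,S=1)\ge4^{-k}(1-\varepsilon)^{2^k}.
$$

These probabilities are bounded rational functions of $\varepsilon$, so they converge to positive limits as $\varepsilon\to0$. □

Part (a) bounds every effect, whether or not it is identifiable. By (1) and (13),

$$
P(S=1)\ge\beta:=\Big(\sum_v\frac{P(v\mid S=1)}{f_I(v)^{m-1}}\Big)^{-1}.
$$

Consistency gives $P(x,y)\le P_x(y)\le1-P(x,Y\ne y)$, and so

$$
\beta\,P(x,y\mid S=1)\le P_x(y)\le1-\beta\,P(x,Y\ne y\mid S=1).
$$

We do not claim that these bounds are sharp.

Three lists already exhibit all three regimes. The chain $S_1\to S_2\to S_3$ permits exact recovery. Adding $S_2\leftrightarrow S_3$ makes $\{S_2,S_3\}$ a bridge for $\{S_1,S_3\}$. Recovery then fails in almost every model, but the pair remains split and (13) applies. Attaching all three lists to one source removes the bound as well.

## Conclusions

Linking biased samples can replace both exclusion restrictions on selection and unbiased external data. Theorem 2 characterizes the diagrams in which it does so in almost every model: some pair of lists must have no bridge. In those diagrams, any analysis available for the population distribution becomes available for the linked data. Theorem 3 gives recovery without exceptions for a subclass, and Theorem 4 characterizes the existence of stratum-wise bounds.

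The analysis assumes exact linkage and that $V$ is measured for every recorded unit. Two questions remain open. We have not characterized the diagrams that permit recovery in every positive model. Also, Theorem 2(b) relies on (A2), and knowing that certain variables do not affect certain lists may make further effects recoverable.

## References

Aleshin-Guendel, S.; Sadinle, M.; and Wakefield, J. 2024. The central role of the identifying assumption in population size estimation. *Biometrics* 80(1).

Bareinboim, E., and Tian, J. 2015. Recovering causal effects from selection bias. In *Proceedings of AAAI*.

Chen, L., and Mooij, J. M. 2026. Complete causal identification from ancestral graphs under selection bias. arXiv:2603.26301.

Correa, J. D.; Tian, J.; and Bareinboim, E. 2019. Identification of causal effects in the presence of selection bias. In *Proceedings of AAAI*.

Das, M.; Kennedy, E. H.; and Jewell, N. P. 2021. Doubly robust capture-recapture methods for estimating population size. arXiv:2104.14091.

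Evans, R. J. 2012. Graphical methods for inequality constraints in marginalized DAGs. In *IEEE Workshop on Machine Learning for Signal Processing*.

Evans, R. J. 2018. Margins of discrete Bayesian networks. *Annals of Statistics* 46(6A).

Evans, R. J., and Didelez, V. 2015. Recovering from selection bias using marginal structure in discrete models. In *UAI Workshop on Advances in Causal Inference*.

Fienberg, S. E. 1972. The multiple recapture census for closed populations and incomplete $2^k$ contingency tables. *Biometrika* 59(3).

Finner, H. 1992. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability* 20(4).

Jones, H. E., et al. 2014. Recapture or precapture? Fallibility of standard capture-recapture methods in the presence of referrals between sources. *American Journal of Epidemiology* 179(11).

Link, W. A. 2003. Nonidentifiability of population size from capture-recapture data with heterogeneous detection probabilities. *Biometrics* 59(4).

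Madigan, D., and York, J. C. 1997. Bayesian methods for estimation of the size of a closed population. *Biometrika* 84(1).

Renou, M.-O., et al. 2019. Limits on correlations in networks for quantum and no-signaling resources. *Physical Review Letters* 123.

Robins, J. M. 1986. A new approach to causal inference in mortality studies with a sustained exposure period. *Mathematical Modelling* 7.

Schaller, O.; Titman, A.; and McCrea, R. 2026. A continuous-time Markov chain framework for population size estimation from multi-list data: accounting for absorbing lists and asymmetric interactions. arXiv:2605.21283.

Sekar, C. C., and Deming, W. E. 1949. On a method of estimating birth and death rates and the extent of registration. *Journal of the American Statistical Association* 44.

Shpitser, I., and Pearl, J. 2006. Identification of joint interventional distributions in recursive semi-Markovian causal models. In *Proceedings of AAAI*.

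Shpitser, I.; Evans, R. J.; and Richardson, T. S. 2018. Acyclic linear SEMs obey the nested Markov property. In *Proceedings of UAI*.

Tian, J., and Pearl, J. 2002. On the testable implications of causal models with hidden variables. In *Proceedings of UAI*.

Verma, T., and Pearl, J. 1990. Equivalence and synthesis of causal models. In *Proceedings of UAI*.
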